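\documentclass[oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[Closed-loop Stackelberg--Nash null controllability]{Closed-loop Stackelberg--Nash null controllability for stochastic parabolic equations with dynamic boundary conditions: a sharp condition on the noise gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the hierarchical control of forward stochastic parabolic equations with dynamic boundary conditions when the leaders, who act on the noise in the whole domain and on its boundary, commit to a state feedback. The feedback is affine, pointwise and memoryless. It gives the deviation from a null controlled trajectory a scalar noise intensity $M(t)\geq0$, with $M'\geq cM$ for some $c>0$. We prove that if $\int_0^TM\,dt=\infty$, then every Nash equilibrium with finite costs brings the state to zero at time $T$, with square integrable leader controls. This holds for any number of followers and for all their regions, cost weights and square integrable targets. Such an equilibrium exists if the followers share their observation region, and for arbitrary regions if $M=\kappa/(T-t)$ with $\kappa$ large. The condition on the gain is sharp: for every integrable gain in this class, the conclusion fails in a game with one follower. We also give games with constant targets in which no open-loop leaders succeed. The main tool is a unique continuation theorem of Denjoy--Carleman type for parabolic equations with a bounded potential and a source that decays at the final time.
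\end{abstract}

\maketitle

\section{Introduction}
In a multi-objective control problem, several agents act on the same system for different purposes. In the hierarchical version considered here, the leaders must bring a diffusion process to rest at a time $T$, while each follower tries to keep it near a target of its own in some region. The conflict is strongest just before $T$. A follower who wants a room to stay warm goes on heating until the last instant, and a leader placed elsewhere has no time left to undo this.

In the usual Stackelberg--Nash strategy, the leaders announce a control and the followers answer with a Nash equilibrium. The leaders may instead announce a \emph{rule}, which tells how their control reacts to what happens. Let us describe this in an abstract setting. Let $H$ and $H_1,\dots,H_m$ be the sets of actions of the leaders and of the followers, and let $J_i(u,v)\in[0,\infty]$ be the cost of follower $i$. We write $(v_i,v^\star_{-i})$ for the profile $v^\star$ with its $i$-th entry replaced by $v_i$.

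\begin{df}\label{defNash}
Let $F:H_1\times\dots\times H_m\to H$ be a rule. A profile $v^\star$ is a Nash equilibrium under $F$ if
\[
J_i(F(v^\star),v^\star)=\min_{v_i\in H_i}J_i\big(F(v_i,v^\star_{-i}),(v_i,v^\star_{-i})\big)<\infty,\qquad i=1,\dots,m.
\]
\end{df}
Finiteness of the costs is part of the definition. Constant rules give the usual \emph{open-loop} problem, and state feedbacks give the \emph{closed-loop} problem.

Hierarchical controllability goes back to Lions \cite{Lions}. For open-loop Stackelberg--Nash null controllability, we refer to \cite{AFGS,AFS} for the heat equation, to \cite{BMO} for dynamic boundary conditions, and to \cite{EO,EOR,OBEM,OBEM2} for stochastic equations. Our starting point is the paper of Oukdach, Boulite, Elgrou and Maniar \cite{OBEM}. They consider two followers and three leaders: $u_1$ in the drift, and $u_2,u_3$ in the bulk and boundary noises. They obtain null controllability under three hypotheses, which are typical of the subject:
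\begin{itemize}
\item the followers have the same observation region, and it meets the region where $u_1$ acts;
\item the followers' controls are sufficiently expensive;
\item the targets are square integrable against a weight of order $e^{C/(T-t)}$.
\end{itemize}
The last hypothesis removes the conflict described above, since it says that near $T$ the followers also want the state to vanish. Whether it is necessary is asked in \cite[Remark 1.2]{OBEM2}. The leaders $u_2,u_3$ enter \cite{OBEM} as a requirement of the Carleman method, as in \cite{TZ,BBEM}. Without followers, a drift control alone is enough in some cases \cite{Lu,LW}, but not in general \cite{HL}.

In this paper, we show that all three hypotheses can be dropped if $u_2$ and $u_3$ are used in feedback form. The leaders announce a null controlled trajectory $\overline Y$ and make the noise acting on the deviation equal to
\[
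M(t)\,(Y-\overline Y)\,dW(t),
\]
where the gain $M\geq0$ is a deterministic scalar function with $M'\geq cM$, $c>0$. In this class, the rule yields null controllability against all followers if and only if
\[
\int_0^TM(t)\,dt=\infty .
\]
Sufficiency holds for arbitrary bounded adapted coefficients (Theorem \ref{thmA}), and necessity is shown with one follower and no bulk potential (Theorem \ref{thmC}). For $M=\kappa/(T-t)$ with $\kappa$ large, an equilibrium exists for arbitrary regions, and any cooperative way of reaching zero is a limit of such equilibria as $\kappa\to\infty$ (Theorem \ref{thmB}). If the drift coefficients are deterministic, one can take $u_1=0$ and $\overline Y=0$. The leaders then only set the intensity of the noise, and the followers carry out the null control in their own interest (Corollary \ref{corD}).

These results change the information available to the leaders, and some change is unavoidable. Proposition \ref{propE} gives games with constant targets, satisfying the first two hypotheses above, in which open-loop null controllability fails from every initial state.

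That a leader can discipline followers by reacting to their deviations is a classical idea in finite-dimensional games \cite{BS,HLO,Tol}. Memoryless closed-loop Stackelberg games for stochastic differential equations are studied in \cite{BCS,LMW}, and gains that blow up at the final time are familiar from prescribed-time stabilization \cite{SWHK}. We do not know of an earlier closed-loop result on hierarchical null controllability of a partial differential equation. If arbitrary discontinuous threats were allowed, the problem would lose much of its content. Our rule is affine, pointwise and memoryless, and this creates two difficulties. A follower sees only a small region and may try to hide its deviation elsewhere. Moreover, the unbounded gain must not make the leaders' own cost infinite.

The proof has three steps. (i) A stochastic exponential and a change of measure turn the followers' costs into deterministic integrals with the weight $\exp\int_0^tM^2$. (ii) A unique continuation theorem (Theorem \ref{thmUC}) shows that no deviation can be hidden at time $T$ when $\int_0^TM=\infty$. We prove it by applying the frequency function method of \cite{Poon,EFV,PW} at infinitely many scales. (iii) A Carleman estimate whose weight depends only on time bounds the leaders' reaction by the followers' deviation.

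Section \ref{sec2} states the results, and Section \ref{sec3} treats the closed-loop equation. Section \ref{sec4} contains the deterministic estimates. Null controllability is proved in Section \ref{sec5}, and equilibria are constructed in Section \ref{sec6}. The two negative results are proved in Section \ref{sec7}. Section \ref{sec8} gathers some comments.

\section{Problem formulation and the main results}\label{sec2}
Let $T>0$ and let $G\subset\R^N$, $N\geq2$, be a bounded connected open set with smooth boundary $\Gamma$. Put $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\Gamma$. Let $m\geq1$, and let $G_0$, $G_i$, $G_{i,d}$ ($1\leq i\leq m$) be nonempty open subsets of $G$. Let $W$ be a real Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}$. The subscript $\mathcal F$ indicates spaces of adapted processes. We set
\[
\LL=L^2(G)\times L^2(\Gamma),\qquad \mathbb H^k=\{(y,y_\Gamma)\in H^k(G)\times H^k(\Gamma):\ y|_\Gamma=y_\Gamma\},
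\]
\[
\mathcal H=L^2_{\mathcal F}(0,T;L^2(G)),\qquad \mathcal U=L^2_{\mathcal F}(0,T;L^2(G_0))\times L^2_{\mathcal F}(0,T;\LL),
\]
\[
\mathcal V_i=L^2_{\mathcal F}(0,T;L^2(G_i)),\qquad \mathcal V_{i,d}=L^2_{\mathcal F}(0,T;L^2(G_{i,d})),\qquad \mathcal V=\mathcal V_1\times\dots\times\mathcal V_m .
\]
We regard $\mathcal V_i$ as a subspace of $\mathcal H$ by extension by zero. The norm of $L^2(D)$ is written $\|\cdot\|_D$.

The state $Y=(y,y_\Gamma)$ solves
\begin{equation}\label{state}
\begin{cases}
dy-\Delta y\,dt=\big[a_1y+\chi_{G_0}u_1+\sum_{i=1}^m\chi_{G_i}v_i\big]dt+(a_2y+u_2)\,dW(t)&\text{in }Q,\\
dy_\Gamma-\Delta_\Gamma y_\Gamma\,dt+\partial_\nu y\,dt=b_1y_\Gamma\,dt+(b_2y_\Gamma+u_3)\,dW(t)&\text{on }\Sigma,\\
y_\Gamma=y|_\Gamma&\text{on }\Sigma,\\
Y(0)=Y_0\in\LL .
\end{cases}
\end{equation}
Here $\Delta_\Gamma$ is the Laplace--Beltrami operator and $\partial_\nu$ is the outer normal derivative. The coefficients $a_1,a_2\in L^\infty_{\mathcal F}(0,T;L^\infty(G))$ and $b_1,b_2\in L^\infty_{\mathcal F}(0,T;L^\infty(\Gamma))$ are bounded by a constant $\Lambda>0$. The leaders $u=(u_1,u_2,u_3)$ and the followers $v=(v_1,\dots,v_m)$ have the costs
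\[
J(u)=\frac12|u|_{\mathcal U}^2,\qquad
J_i(u,v)=\frac{\alpha_i}2\,\E\int_0^T\|y-y_{i,d}\|^2_{G_{i,d}}\,dt+\frac{\beta_i}2\,|v_i|^2_{\mathcal V_i},
\]
where $\alpha_i,\beta_i>0$ and $y_{i,d}\in\mathcal V_{i,d}$ are arbitrary.

\begin{df}
A \emph{plan} is a pair $(\overline u,\overline v)\in\mathcal U\times\mathcal V$ whose state $\overline Y=(\overline y,\overline y_\Gamma)$ satisfies $\overline Y(T)=0$ a.s. A \emph{gain} is a function $M\in C^1([0,T))$ such that $M\geq0$ and $M'\geq cM$ for some $c>0$.
\end{df}
By the null controllability theorem of \cite{BBEM}, for every $Y_0$ there is a plan with $\overline v=0$. Such a plan does not depend on the followers in any way.

Given a plan and a gain, the leaders announce the rule
\begin{equation}\label{rule}
u_1=\overline u_1,\qquad u_2=\overline u_2+(M-a_2)(y-\overline y),\qquad u_3=\overline u_3+(M-b_2)(y_\Gamma-\overline y_\Gamma).
\end{equation}
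For every $v\in\mathcal V$, the system \eqref{state}--\eqref{rule} has a unique solution on $[0,T)$; see Section \ref{sec3}. This defines $u$ and the costs $J_i\in[0,\infty]$ as functions of $v$, so Definition \ref{defNash} applies with $H_i=\mathcal V_i$. The goal of the leaders is
\begin{equation}\label{goal}
u\in\mathcal U\qquad\text{and}\qquad Y(T)=(0,0)\quad\mathbb P\text{-a.s.}
\end{equation}
The first condition ensures that $Y$ extends continuously to $t=T$. Our main result is the following.

\begin{thm}\label{thmA}
Let $M$ be a gain such that
\begin{equation}\label{div}
\int_0^TM(t)\,dt=\infty .
\end{equation}
Let the leaders use \eqref{rule} with any plan. If $v\in\mathcal V$ gives a finite cost to at least one follower, then \eqref{goal} holds, and
\begin{equation}\label{react}
|u-\overline u|_{\mathcal U}\leq C\,\Big|\sum_{i=1}^m(v_i-\overline v_i)\Big|_{\mathcal H},
\end{equation}
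where $C$ depends only on $T$, $\Lambda$ and $M$. In particular, every Nash equilibrium under \eqref{rule} satisfies \eqref{goal}.
\end{thm}

Equilibria need not be unique when $m\geq2$, but there is a natural one. We call a profile \emph{accessible} if it is obtained from $\overline v$ by finitely many changes, each made by one follower and each leaving all the costs finite.

\begin{thm}\label{thmB}
Fix a plan, and assume one of the following conditions:
\begin{itemize}
\item[(a)] $G_{1,d}=\dots=G_{m,d}$, and $M$ is a gain satisfying \eqref{div};
\item[(b)] the regions are arbitrary, and $M(t)=\kappa/(T-t)$ with $\kappa>0$ and
\[
\kappa^2\geq T^3\max\Big\{4\Lambda^2,\ 8\sum_{i=1}^m\frac{\alpha_i}{\beta_i}\Big\}.
\]
\end{itemize}
Then there is exactly one accessible Nash equilibrium under \eqref{rule}. In case {\rm(b)}, denote it by $v^\kappa$ and the resulting leader control by $u^\kappa$. Then
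\[
(u^\kappa,v^\kappa)\longrightarrow(\overline u,\overline v)\quad\text{in }\mathcal U\times\mathcal V\quad\text{as }\kappa\to\infty .
\]
If moreover $\overline v=0$, then
\begin{equation}\label{rate}
|u^\kappa-\overline u|_{\mathcal U}+|v^\kappa|_{\mathcal V}\leq\frac C\kappa\sum_{i=1}^m|\overline y-y_{i,d}|_{\mathcal V_{i,d}},
\end{equation}
where $C$ depends only on $T$, $m$ and the weights $\alpha_i,\beta_i$.
\end{thm}

\begin{rmk}
By Theorem \ref{thmA}, the outcome of an equilibrium is itself a plan. By Theorem \ref{thmB}, every plan is a limit of outcomes of accessible equilibria. Hence the infimum of $J$ over these outcomes equals its infimum over all plans, which is what the leaders would pay if the followers worked for them. In the same way, every Pareto optimum of $(J,J_1,\dots,J_m)$ under the constraint $Y(T)=0$ is a limit of equilibrium outcomes.
\end{rmk}

\begin{cor}\label{corD}
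Assume that $a_1$ and $b_1$ are deterministic, and let $M$ be a gain satisfying \eqref{div}. Consider the rule
\begin{equation}\label{rule0}
u_1=0,\qquad u_2=(M-a_2)y,\qquad u_3=(M-b_2)y_\Gamma ,
\end{equation}
which does not depend on $Y_0$. For every $Y_0\in\LL$, every Nash equilibrium under \eqref{rule0} satisfies \eqref{goal}. An equilibrium exists under condition {\rm(a)} or {\rm(b)} of Theorem \ref{thmB}.
\end{cor}

Condition \eqref{div} cannot be weakened.

\begin{thm}\label{thmC}
Let $M$ be a gain with $\int_0^TM\,dt<\infty$. Assume that $a_1=0$, that $m=1$, and that $G_1$ is connected and meets both $G_{1,d}$ and $G\setminus\overline{G_{1,d}}$. Fix any plan and any $\alpha_1,\beta_1>0$. Then, for each target, the follower has a unique optimal response to \eqref{rule}. The targets for which this response satisfies \eqref{goal} form a nowhere dense subset of $\mathcal V_{1,d}$.
\end{thm}

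For instance, the gain $(T-t)^{-\sigma}$, $\sigma>0$, works against all followers exactly when $\sigma\geq1$. Finally, feedback cannot be dispensed with.

\begin{prop}\label{propE}
Assume that $a_1=a_2=0$. Let $B\subset G_1$ be a ball disjoint from $G_0$ and from $G_2,\dots,G_m$. Assume that $y_{1,d}$ is deterministic and independent of time, and that $\chi_{G_{1,d}}y_{1,d}\notin H^1_{\rm loc}(B)$. Then, whatever $Y_0\in\LL$, $u\in\mathcal U$ and the weights, no open-loop Nash equilibrium associated with $u$ satisfies $Y(T)=0$.
\end{prop}
This covers every nonzero constant target as soon as $B$ meets both $G_{1,d}$ and $G\setminus\overline{G_{1,d}}$.

\section{Well-posedness of the closed-loop equation}\label{sec3}
We recall from \cite{MMS} that the operator
\[
\mathcal A=\begin{pmatrix}\Delta&0\\-\partial_\nu&\Delta_\Gamma\end{pmatrix},\qquad\mathcal D(\mathcal A)=\mathbb H^2,
\]
is self-adjoint on $\LL$, and that $-\mathcal A$ is associated with the quadratic form $\mathfrak a(Y)=\|\nabla y\|_G^2+\|\nabla_\Gamma y_\Gamma\|_\Gamma^2$ on $\mathbb H^1$. For $(u,v)\in\mathcal U\times\mathcal V$, equation \eqref{state} has a unique solution in
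$L^2_{\mathcal F}(\Omega;C([0,T];\LL))\cap L^2_{\mathcal F}(0,T;\mathbb H^1)$,
which depends continuously on the data; see \cite[Theorem 3.1]{OBEM} and \cite{LZ}.

Under \eqref{rule}, the deviation $Z=(z,z_\Gamma)=Y-\overline Y$ solves
\begin{equation}\label{dev}
dZ=\big[\mathcal AZ+(a_1z+w,\,b_1z_\Gamma)\big]dt+M(t)Z\,dW(t),\qquad Z(0)=0,
\end{equation}
with $w=\sum_i(v_i-\overline v_i)$. Since $M$ is bounded on $[0,t]$ for $t<T$, equation \eqref{dev} has a unique solution on $[0,T)$ for every $w\in\mathcal H$. We write $Z=Sw$ and $z=\ell w$. For each $t<T$, the map $S$ is linear and continuous from $\mathcal H$ to $L^2_{\mathcal F}(\Omega;C([0,t];\LL))$.

We compare \eqref{dev} with the deterministic equation for $P=(p,p_\Gamma)$,
\begin{equation}\label{det}
P'=\mathcal AP+(ap+f,\,bp_\Gamma),\qquad P(0)=0,\qquad |a|,|b|\leq\Lambda .
\end{equation}
For $f\in L^2(Q)$, its solution belongs to $H^1(0,T;\LL)\cap L^2(0,T;\mathbb H^2)\subset C([0,T];\mathbb H^1)$. Multiplying by $P$ and by $P'$ gives
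\begin{equation}\label{energy}
\sup_{0\leq t\leq T}\big(|P(t)|_{\LL}^2+\mathfrak a(P(t))\big)\leq C(T,\Lambda)\int_0^T\|f\|_G^2\,dt .
\end{equation}
For $t<T$, set
\begin{equation}\label{weights}
g(t)=\frac12\int_0^tM^2\,ds,\qquad\rho=e^{g},\qquad\mathcal E(t)=\exp\Big(\int_0^tM\,dW-g(t)\Big).
\end{equation}
Then $d\mathcal E=M\mathcal E\,dW$ and $\E\,\mathcal E(t)^2=\rho(t)^2$. By It\^o's formula, $Z/\mathcal E$ solves \eqref{det} on $[0,T)$, path by path, with $(a,b,f)=(a_1,b_1,w/\mathcal E)$. The next lemma expresses second moments through this classical transformation.

\begin{lm}\label{transfer}
Let $w\in\mathcal H$ and $Z=Sw$. There are a probability space $(\Xi,\mathbb Q)$ and data $(a^\omega,b^\omega,f^\omega)$ for \eqref{det}, measurable in $\omega\in\Xi$, with the following properties. First,
\begin{equation}\label{tr1}
\int_\Xi\int_0^T\rho^2\|f^\omega\|_G^2\,dt\,d\mathbb Q=|w|^2_{\mathcal H}.
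\end{equation}
Second, the corresponding solutions $P^\omega$ satisfy, for every $t<T$ and every bounded operator $\Pi$ on $\LL$,
\begin{equation}\label{tr2}
\E|\Pi Z(t)|^2_{\LL}=\rho(t)^2\int_\Xi|\Pi P^\omega(t)|^2_{\LL}\,d\mathbb Q .
\end{equation}
\end{lm}
\begin{proof}
Let $\Xi=C([0,T);\R)$, with its canonical filtration $\{\mathcal B_t\}$, and let $\mathbb Q$ be the law of $W+2\int_0^\cdot M\,ds$. We have
\[
\rho(t)^{-2}\mathcal E(t)^2=\exp\Big(2\int_0^tM\,dW-2\int_0^tM^2\,ds\Big).
\]
Hence the Cameron--Martin theorem on $[0,t]$ gives
\begin{equation}\label{CM}
\E\big[\mathcal E(t)^2F(W)\big]=\rho(t)^2\int_\Xi F\,d\mathbb Q
\end{equation}
for every $t<T$ and every $\mathcal B_t$-measurable $F\geq0$.

Since the filtration is generated by $W$, the processes $a_1$, $b_1$ and $w/\mathcal E$ coincide $dt\otimes\mathbb P$-a.e. with $\{\mathcal B_t\}$-predictable functionals $a^\omega,b^\omega,f^\omega$ evaluated at $\omega=W$. After truncation, $|a^\omega|,|b^\omega|\leq\Lambda$ for all $\omega$. Applying \eqref{CM} to $F=\|f^\omega(t)\|_G^2$ and integrating in $t$ gives \eqref{tr1}.

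Let $P^\omega(t)$ be the value at $t$ of the solution of \eqref{det} if $f^\omega\in L^2(0,t;L^2(G))$, and zero otherwise. It is $\mathcal B_t$-measurable, and $Z(t)=\mathcal E(t)P^W(t)$ a.s. Thus \eqref{tr2} also follows from \eqref{CM}.
\end{proof}
From \eqref{energy}, \eqref{tr1} and \eqref{tr2} we obtain, for every gain,
\begin{equation}\label{growth}
\sup_{t<T}\rho(t)^{-2}\,\E|Sw(t)|^2_{\LL}\leq C|w|_{\mathcal H}^2 .
\end{equation}

We call a process \emph{elementary} if it has the form $X\phi$, where $X$ is bounded and $\mathcal F_s$-measurable and $\phi\in C_c^\infty((s,T)\times G)$ for some $s\in[0,T)$. By a monotone class argument, an adapted process that is integrable on $(0,t)\times\Omega\times G$ for all $t<T$, and is orthogonal to all elementary processes, vanishes a.e. In particular, their linear span is dense in $\mathcal H$.

\section{Unique continuation and Carleman estimates}\label{sec4}
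This section is deterministic. We start with a three-ball inequality at a fixed time. Its proof uses the frequency function of Poon \cite{Poon} and a Gaussian Hardy inequality, as in \cite{EFV,PW}. We include it because the relation between $r$, $\tau$ and $L$ is essential later.

\begin{lm}\label{three}
Put $c_0=e^{-32}$ and $L_*=64\Lambda^2+\Lambda+16N$. Let $0<\tau\leq1$, $L\geq L_*$ and $0<r\leq c_0\sqrt{L\tau}$. Let $\zeta\in C([-\tau,0];L^2(\R^N))$ solve $\zeta_t-\Delta\zeta=a\zeta$, with $|a|\leq\Lambda$ and $\|\zeta(-\tau)\|_{\R^N}\leq1$. Then, for every $x\in\R^N$,
\[
\|\zeta(0)\|^2_{B(x,r)}<\tfrac12e^{-2L}\quad\Longrightarrow\quad\|\zeta(0)\|^2_{B(x,2r)}<e^{-L}.
\]
\end{lm}
\begin{proof}
We take the balls centered at the origin and assume that $\|\zeta(0)\|^2_{B(0,2r)}\geq e^{-L}$. Set
\[
h=r^2/L\leq c_0^2\tau,\qquad s=h-t,\qquad\mathcal G=s^{-N/2}e^{-|x|^2/4s},\qquad\mathcal L=\Delta-\frac{x}{2s}\cdot\nabla .
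\]
In this proof, $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\mathcal G\,dx)$. Define
\[
F=a\zeta,\qquad H=\langle\zeta,\zeta\rangle,\qquad I=\int|\nabla\zeta|^2\mathcal G\,dx=-\langle\zeta,\mathcal L\zeta\rangle,\qquad\mathcal N=\frac{sI}H .
\]
By forward uniqueness, $H>0$ on $[-\tau,0]$. For $t>-\tau$, the function $\zeta$ is locally $H^1$ in time with values in $L^2$, and locally $L^2$ in time with values in $H^2$. This justifies the following computations by approximation. From $\mathcal G_t+\Delta\mathcal G=0$ and
$\langle\mathcal L\zeta,\mathcal L\zeta\rangle=\int|\nabla^2\zeta|^2\mathcal G\,dx+I/(2s)$, we get
\[
H'=2\langle\zeta,\mathcal L\zeta+F\rangle,\qquad I'=\frac Is-2\langle\mathcal L\zeta,\mathcal L\zeta+F\rangle .
\]
With $A=\mathcal L\zeta+F/2$, the Cauchy--Schwarz inequality and $s\leq2$ give
\[
\mathcal N'=\frac{2s}{H^2}\Big[\langle\zeta,A\rangle^2-H\langle A,A\rangle+\frac H4\langle F,F\rangle-\frac14\langle\zeta,F\rangle^2\Big]\leq\frac s2\Lambda^2\leq\Lambda^2 .
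\]
Therefore $\mathcal N(t)\geq\mathcal N(0)-\Lambda^2$ on $(-\tau,0]$.

We have $H(-\tau)\leq h^{-N/2}$. Since $\mathcal G(0,\cdot)\geq h^{-N/2}e^{-L}$ on $B(0,2r)$, we also have
\begin{equation}\label{H0}
H(0)\geq h^{-N/2}e^{-2L}.
\end{equation}
Integrating $(\log H)'\leq-2\mathcal N/s+2\Lambda$, we find
\[
\big(\mathcal N(0)-\Lambda^2\big)\log(1+\tau/h)\leq L+\Lambda .
\]
As $\tau/h\geq e^{64}$, this yields $\mathcal N(0)\leq\Lambda^2+(L+\Lambda)/64$, and hence $16\mathcal N(0)+4N\leq L/2$.

At $t=0$, we have $x\mathcal G=-2h\nabla\mathcal G$. An integration by parts gives
\[
\int|x|^2\zeta^2\mathcal G\,dx=2hNH+4h\int\zeta\,x\cdot\nabla\zeta\,\mathcal G\,dx\leq2hNH+8h^2I+\frac12\int|x|^2\zeta^2\mathcal G\,dx .
\]
Thus $\int|x|^2\zeta^2\mathcal G\,dx\leq h(16\mathcal N(0)+4N)H(0)\leq r^2H(0)/2$. It follows that at least half of $H(0)$ comes from $B(0,r)$, so
$H(0)\leq2h^{-N/2}\|\zeta(0)\|^2_{B(0,r)}$.
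By \eqref{H0}, $\|\zeta(0)\|^2_{B(0,r)}\geq\frac12e^{-2L}$.
\end{proof}

We can now prove the unique continuation theorem. It uses no boundary condition, and the source may act everywhere.

\begin{thm}\label{thmUC}
Let $g\in C^1([0,T))$ be nondecreasing, with
\begin{equation}\label{DC}
\int_0^T\sqrt{g'(t)}\,dt=\infty .
\end{equation}
Let $p\in H^1(0,T;L^2(G))\cap L^2(0,T;H^2(G))$ solve $p_t-\Delta p=ap+f$ in $Q$, where $|a|\leq\Lambda$ and $e^gf\in L^2(Q)$. If $p(T)$ vanishes on a nonempty open subset of $G$, then $p(T)=0$ in $G$.
\end{thm}
\begin{proof}
We may assume that $\sup_t\|p(t)\|_G\leq1$ and $\|e^gf\|_Q\leq1$. Suppose that $p(T)=0$ in $B(x_0,r_*)$, and let $R_1>r_*$ be such that $\overline B(x_0,R_1)\subset G$. Since $G$ is connected, it suffices to prove that $p(T)=0$ in $B(x_0,R_1)$. Fix $0<R\leq\min\{1,r_*\}$ with $\overline B(x_0,R_1+2R)\subset G$, and put
\[
K=\overline B(x_0,R_1+R),\qquad\mu(s)=\|p(T)\|^2_{B(x_0,s)} .
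\]
The constants $C$ below do not depend on $j$ or $s$.

\smallskip
\emph{Step 1. Choice of scales.} By \eqref{DC} and the Cauchy--Schwarz inequality, $g$ is unbounded. Let $L_j=8^j$ and, for large $j$, choose $t_j$ with $g(t_j)=L_j$. Then $t_j$ increases to $T$. Set
\[
\tau_j=\min\Big\{T-t_j,\frac{R^2}{16L_j}\Big\},\qquad r_j=\frac{c_0}2\sqrt{L_j\tau_j}\leq\frac R2 .
\]
Since $\int_{t_j}^{t_{j+1}}\sqrt{g'}\,dt\leq\sqrt{8L_j(T-t_j)}$, condition \eqref{DC} gives $\sum_jr_j=\infty$. Put $d_j=r_j/2$ if $r_j\geq1/L_j$, and $d_j=0$ otherwise. The discarded terms have a finite sum, so
\begin{equation}\label{sumd}
\sum_jd_j=\infty .
\end{equation}

\emph{Step 2. Removal of the source.} Let $\zeta_j$ solve $\zeta_t-\Delta\zeta=a\chi_G\zeta$ in $(T-\tau_j,T)\times\R^N$, with initial value $\chi_Gp(T-\tau_j)$. We claim that
\begin{equation}\label{approx}
\|p(T)-\zeta_j(T)\|_K^2\leq Ce^{-L_j}.
\end{equation}
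The difference $q=p-\zeta_j$ solves $q_t-\Delta q=aq+f$ in $G$, vanishes at time $T-\tau_j$, and satisfies $\|q(t)\|_G\leq1+e^\Lambda$. Let $\delta(x)=\operatorname{dist}(x,K)$, and define
\[
k=\tfrac12\sqrt{L_j/\tau_j},\qquad\varphi=e^{-k\delta}\min\{1,(2-2\delta/R)_+\}.
\]
The function $\varphi$ is Lipschitz, has compact support in $G$ and equals $1$ on $K$. Moreover,
$|\nabla\varphi|^2\leq2k^2\varphi^2+8R^{-2}e^{-kR}$.
Since $\int\varphi^2q\Delta q\,dx\leq\int|\nabla\varphi|^2q^2\,dx$, we obtain
\[
\frac d{dt}\|\varphi q\|_G^2\leq(4k^2+2\Lambda+1)\|\varphi q\|_G^2+Ce^{-kR}+\|f\|_G^2 .
\]
Now $4k^2\tau_j=L_j$, $kR\geq2L_j$ and $\int_{T-\tau_j}^T\|f\|_G^2\,dt\leq e^{-2L_j}$. Gronwall's inequality proves \eqref{approx}.

\smallskip
\emph{Step 3. Propagation at one scale.} We show that there is $j_0$ such that, for $j\geq j_0$ and $r_*\leq s\leq R_1$,
\begin{equation}\label{step}
\mu(s)\leq e^{-L_j}\quad\Longrightarrow\quad\mu(s+d_j)\leq e^{-L_{j-1}} .
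\end{equation}
This is clear if $d_j=0$, so assume that $r_j\geq1/L_j$. Let $|x-x_0|\leq s-r_j$. Then $B(x,r_j)\subset B(x_0,s)$ and $B(x,2r_j)\subset K$. By \eqref{approx}, for large $j$,
\[
\|\zeta_j(T)\|^2_{B(x,r_j)}\leq Ce^{-L_j}<\tfrac12e^{-L_j/2}.
\]
We apply Lemma \ref{three} with $L=L_j/4$, $\tau=\tau_j$ and $r=r_j$, and use \eqref{approx} once more. This gives
\[
\|p(T)\|^2_{B(x,2r_j)}\leq Ce^{-L_j/4}.
\]
When $x$ runs over a maximal $r_j/2$-separated subset of $\overline B(x_0,s-r_j)$, the balls $B(x,2r_j)$ cover $B(x_0,s+r_j/2)$. There are at most $Cr_j^{-N}\leq CL_j^N$ of them. Hence $\mu(s+d_j)\leq CL_j^Ne^{-L_j/4}\leq e^{-L_j/8}$ for large $j$, which is \eqref{step}.

\smallskip
\emph{Step 4. Conclusion.} Fix $j\geq j_0$. By \eqref{sumd}, there is $n>j$ such that $d_{j+1}+\dots+d_n\geq R_1-r_*$. We start from $\mu(r_*)=0\leq e^{-L_n}$ and apply \eqref{step} with the indices $n,n-1,\dots,j+1$, replacing the radius by $R_1$ whenever it exceeds $R_1$. We obtain $\mu(R_1)\leq e^{-L_j}$. Letting $j\to\infty$ completes the proof.
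\end{proof}

The last estimate of this section has a weight depending only on time, as in the classical proofs of backward uniqueness \cite{LP}. From now on, $g$ and $\rho$ are given by \eqref{weights}. Thus
\begin{equation}\label{gprime}
g'=\tfrac12M^2,\qquad g''=MM'\geq cM^2,
\end{equation}
and \eqref{DC} is the same condition as \eqref{div}.

\begin{lm}\label{carl}
Assume that $g''\geq4\Lambda^2$ on $[t_0,T)$. Let $P$ solve \eqref{det} with $\rho f\in L^2(Q)$, and suppose that $P(T)=0$. Then
\[
\int_{t_0}^Tg''\rho^2|P|^2_{\LL}\,dt\leq4\int_{t_0}^T\rho^2\|f\|_G^2\,dt+2\rho(t_0)^2\,\mathfrak a(P(t_0)).
\]
\end{lm}
\begin{proof}
For $s\in(t_0,T)$, let $g_s\in C^1([t_0,T])$ be equal to $g$ on $[t_0,s]$ and satisfy $g_s''=4\Lambda^2$ on $(s,T)$. Then $g_s\leq g$. The function $V=e^{g_s}P$ satisfies
\[
|V'-(\mathcal A+g_s')V|^2_{\LL}\leq2\Lambda^2|V|^2_{\LL}+2\rho^2\|f\|_G^2 .
\]
The left-hand side is at least
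\[
-2\langle V',(\mathcal A+g_s')V\rangle_{\LL}=\frac d{dt}\big[\mathfrak a(V)-g_s'|V|_{\LL}^2\big]+g_s''|V|^2_{\LL}.
\]
We integrate over $(t_0,T)$ and use $V(T)=0$, $g'(t_0)\geq0$ and $2\Lambda^2\leq g_s''/2$. This gives
\[
\frac12\int_{t_0}^Tg_s''|V|^2_{\LL}\,dt\leq2\int_{t_0}^T\rho^2\|f\|_G^2\,dt+\mathfrak a(V(t_0)).
\]
It remains to keep only the integral over $(t_0,s)$ on the left and to let $s\to T$.
\end{proof}

\section{Null controllability}\label{sec5}
The following proposition is the key to the positive results. It says that a deviation which is square integrable on one open set is square integrable everywhere, even after multiplication by the gain.

\begin{prop}\label{key}
Let $M$ be a gain satisfying \eqref{div}, and let $w\in\mathcal H$. Assume that
\[
\E\int_0^T\|\ell w\|_D^2\,dt<\infty
\]
for some nonempty open set $D\subset G$. Then
\begin{equation}\label{key1}
\E\int_0^T(1+M^2)|Sw|^2_{\LL}\,dt\leq C(T,\Lambda,M)\,|w|^2_{\mathcal H}.
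\end{equation}
If $M=\kappa/(T-t)$ with $\kappa^2\geq4\Lambda^2T^3$, then moreover
\begin{equation}\label{key2}
\E\int_0^T|Sw|^2_{\LL}\,dt\leq\frac{4T^3}{\kappa^2}|w|_{\mathcal H}^2,\qquad\E\int_0^TM^2|Sw|^2_{\LL}\,dt\leq4T|w|_{\mathcal H}^2 .
\end{equation}
\end{prop}
\begin{proof}
By Lemma \ref{transfer}, for $\mathbb Q$-a.e. $\omega$ we have
\[
\int_0^T\rho^2\big(\|f^\omega\|_G^2+\|p^\omega\|_D^2\big)\,dt<\infty .
\]
Fix such an $\omega$ and drop the superscript. Since
\[
\Big(\int_0^T\sqrt{g'}\,dt\Big)^2\leq\int_0^Tg'e^{-2g}\,dt\int_0^T\rho^2\,dt\leq\frac12\int_0^T\rho^2\,dt,
\]
the function $\rho^2$ is not integrable. As $p\in C([0,T];L^2(G))$, this forces $p(T)=0$ in $D$. Theorem \ref{thmUC} gives $p(T)=0$ in $G$. Since $P(T)\in\mathbb H^1$, its boundary component is the trace of $p(T)$, and so $P(T)=0$.

The gain is nondecreasing and unbounded. By \eqref{gprime}, we can choose $t_0$, depending only on $M$ and $\Lambda$, such that $M\geq1$ and $g''\geq4\Lambda^2$ on $[t_0,T)$. Lemma \ref{carl} on $[t_0,T)$ and \eqref{energy} on $[0,t_0]$ yield
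\[
\int_0^T(1+M^2)\rho^2|P|^2_{\LL}\,dt\leq C(T,\Lambda,M)\int_0^T\rho^2\|f\|_G^2\,dt .
\]
Integrating with respect to $\mathbb Q$ and using \eqref{tr1}--\eqref{tr2}, we obtain \eqref{key1}.

For $M=\kappa/(T-t)$ we have $g''=\kappa^2(T-t)^{-3}\geq\max\{\kappa^2T^{-3},M^2/T\}$. We can then take $t_0=0$ in Lemma \ref{carl}, and \eqref{key2} follows in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
Put $w=\sum_j(v_j-\overline v_j)$ and $Z=Sw$. If $J_i<\infty$, then
$z=(y-y_{i,d})-(\overline y-y_{i,d})$ belongs to $\mathcal V_{i,d}$. Hence Proposition \ref{key} applies with $D=G_{i,d}$. Since
\[
u-\overline u=\big(0,(M-a_2)z,(M-b_2)z_\Gamma\big),
\]
estimate \eqref{key1} gives $u\in\mathcal U$ and \eqref{react}.

By uniqueness, $Y$ coincides on $[0,T)$ with the solution of \eqref{state} associated with $(u,v)\in\mathcal U\times\mathcal V$. Therefore $t\mapsto\E|Z(t)|^2_{\LL}$ is continuous on $[0,T]$. By \eqref{key1}, it is integrable against $M^2$, whereas $\int_0^TM^2\,dt=\infty$. Thus $Z(T)=0$, that is, $Y(T)=\overline Y(T)=0$ a.s.
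\end{proof}

\section{Existence, uniqueness, and convergence of the accessible Nash equilibrium}\label{sec6}
Assume \eqref{div}, and define
\[
\mathcal W=\{w\in\mathcal H:\ Sw\in L^2_{\mathcal F}(0,T;\LL)\},\qquad\mathcal W_i=\mathcal W\cap\mathcal V_i .
\]
By \eqref{key1}, $S$ is bounded on $\mathcal W$. The space $\mathcal W$ is closed in $\mathcal H$. Indeed, if $w_n\in\mathcal W$ converges to $w$, then $Sw_n\to Sw$ in $L^2_{\mathcal F}(0,t;\LL)$ for each $t<T$, and the bound \eqref{key1} does not depend on $t$.

By Proposition \ref{key}, the cost of any follower is finite if and only if $\sum_j(v_j-\overline v_j)\in\mathcal W$. Starting from such a profile, follower $i$ therefore keeps a finite cost exactly when it changes its control by an element of $\mathcal W_i$. In particular, the accessible profiles are the elements of $\overline v+\mathcal W_1\times\dots\times\mathcal W_m$.

\begin{proof}[Proof of Theorem \ref{thmB}]
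\emph{Step 1. Characterization.} Put $\gamma_i=\beta_i/\alpha_i$. Each $J_i$ is a continuous convex quadratic functional in the directions of $\mathcal W_i$. Hence an accessible profile $\overline v+\mathbf w$, with $\mathbf w=(w_1,\dots,w_m)$, is a Nash equilibrium if and only if
\begin{equation}\label{var}
\mathbf a(\mathbf w,\boldsymbol\xi)=-\sum_i\Big(\gamma_i\langle\overline v_i,\xi_i\rangle_{\mathcal H}+\langle\overline y-y_{i,d},\ell\xi_i\rangle_{\mathcal V_{i,d}}\Big)\qquad\forall\,\boldsymbol\xi\in\prod_i\mathcal W_i,
\end{equation}
where
\[
\mathbf a(\mathbf w,\boldsymbol\xi)=\sum_i\gamma_i\langle w_i,\xi_i\rangle_{\mathcal H}+\sum_{i,j}\langle\ell w_j,\ell\xi_i\rangle_{\mathcal V_{i,d}} .
\]
Both sides of \eqref{var} are continuous on the Hilbert space $\prod_i\mathcal W_i$.

\smallskip
\emph{Step 2. Coercivity.} In case (a), the second sum in $\mathbf a(\mathbf w,\mathbf w)$ equals $|\sum_j\ell w_j|^2_{\mathcal V_{1,d}}\geq0$, so $\mathbf a$ is coercive. In case (b), put $\varepsilon=2T^{3/2}/\kappa$. By \eqref{key2} and the Cauchy--Schwarz inequality,
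\begin{equation}\label{coer}
\begin{aligned}
\mathbf a(\mathbf w,\mathbf w)&\geq\sum_i\gamma_i|w_i|_{\mathcal H}^2-\varepsilon^2\Big(\sum_i|w_i|_{\mathcal H}\Big)^2\\
&\geq\Big(1-\varepsilon^2\sum_i\gamma_i^{-1}\Big)\sum_i\gamma_i|w_i|_{\mathcal H}^2\geq\frac12\sum_i\gamma_i|w_i|_{\mathcal H}^2 .
\end{aligned}
\end{equation}
In both cases, the Lax--Milgram theorem gives a unique solution of \eqref{var}.

\smallskip
\emph{Step 3. The limit $\kappa\to\infty$.} The space $\mathcal W$ depends on $\kappa$. For $\Phi\in\mathcal H$, let
\[
\delta_\kappa(\Phi)=\sup\{|\langle\Phi,\xi\rangle_{\mathcal H}|:\ \xi\in\mathcal W,\ |\xi|_{\mathcal H}\leq1\}\leq|\Phi|_{\mathcal H}.
\]
If $\Phi$ is elementary, testing \eqref{dev} against $\Phi$ and taking expectations gives
\[
\langle\Phi,\xi\rangle_{\mathcal H}=-\langle\Phi_t+\Delta\Phi+a_1\Phi,\ell\xi\rangle_{\mathcal H}.
\]
Thus $\delta_\kappa(\Phi)\leq C_\Phi\,\varepsilon$ by \eqref{key2}. By density, $\delta_\kappa(\Phi)\to0$ for every $\Phi\in\mathcal H$.

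Taking $\boldsymbol\xi=\mathbf w$ in \eqref{var} and using \eqref{coer}, we get
\[
|v^\kappa-\overline v|_{\mathcal V}\leq C\sum_i\big(\delta_\kappa(\overline v_i)+\varepsilon|\overline y-y_{i,d}|_{\mathcal V_{i,d}}\big),
\]
where $C$ depends only on $m$ and the $\gamma_i$. Finally, \eqref{key2} and $\Lambda\varepsilon\leq1$ give
\[
|u^\kappa-\overline u|_{\mathcal U}\leq(2\sqrt T+1)\sum_i|v_i^\kappa-\overline v_i|_{\mathcal H}.
\]
These two inequalities prove the convergence and \eqref{rate}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corD}]
By \cite{MMS}, the deterministic heat equation with dynamic boundary conditions and bounded potentials is null controllable from any nonempty open set in any positive time. Hence there is $f\in L^2(Q)$, vanishing outside $(0,T/2)\times G_1$, such that the solution of
\[
P'=\mathcal AP+(a_1p+f,\,b_1p_\Gamma),\qquad P(0)=Y_0,
\]
vanishes on $[T/2,T]$. Put $\overline Y=\mathcal EP$ on $[0,T/2]$ and $\overline Y=0$ afterwards, and set
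\[
\overline v=(\mathcal Ef,0,\dots,0),\qquad\overline u=\big(0,(M-a_2)\overline y,(M-b_2)\overline y_\Gamma\big).
\]
By It\^o's formula, $(\overline u,\overline v)$ is a plan with state $\overline Y$. For this plan, the rule \eqref{rule} is exactly \eqref{rule0}. We conclude by Theorems \ref{thmA} and \ref{thmB}.
\end{proof}

\section{Lack of null controllability}\label{sec7}
We first show that the conclusion of Theorem \ref{thmUC} fails for the weight of every integrable gain. The construction combines two classical devices, infinite convolutions and truncated Taylor series; see \cite[Sections 1.2 and 1.3]{Hor}.

\begin{lm}\label{bump}
Let $M$ be a gain with $\int_0^TM\,dt<\infty$, and let $B$ be a ball. There is a function $p\in C([0,T];L^2(\R^N))$, smooth for $t<T$ and supported in a fixed compact subset of $B$, such that
\[
p(0)=0,\qquad p(T)\neq0,\qquad\rho\,(p_t-\Delta p)\in L^2((0,T)\times B).
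\]
\end{lm}
\begin{proof}
If $g$ is bounded, take $p=tF$ with $0\neq F\in C_c^\infty(B)$. Otherwise, define $t_j$ by $g(t_j)=j$ for $j\geq1$, and put $\sigma_j=T-t_j$ and $\sigma_0=T$.

The numbers $k_j=1/M(t_j)$ are nonincreasing. From $\int_{t_j}^{t_{j+1}}M^2\,dt=2$ we get
\[
t_{j+1}-t_j\leq2k_j^2,\qquad 2k_{j+1}\leq\int_{t_j}^{t_{j+1}}M\,dt .
\]
Thus $\sum_jk_j<\infty$ and $\sigma_{2^n}\leq2\sum_{l\geq n}2^lk_{2^l}^2$. By Cauchy's condensation test,
\begin{equation}\label{summ}
\sum_{j\geq1}\sqrt{\frac{\sigma_j}j}\leq\sum_{n\geq0}2^{n/2}\sqrt{\sigma_{2^n}}\leq\sqrt2\sum_{n\geq0}\sum_{l\geq n}2^{(n+l)/2}k_{2^l}\leq C\sum_{l\geq0}2^lk_{2^l}<\infty .
\end{equation}

Let $\psi\in C_c^\infty(B(0,1))$ be a probability density. Put $c_\psi=\|\Delta\psi\|_{L^1}$ and $\psi_\lambda=\lambda^{-N}\psi(\cdot/\lambda)$. For $\epsilon>0$, set
\[
\lambda_0=\epsilon,\qquad\lambda_j=\min\Big\{\epsilon,\sqrt{8c_\psi\sigma_{j-1}/j}\Big\}\quad(j\geq1).
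\]
By \eqref{summ}, $\sum_j\lambda_j\to0$ as $\epsilon\to0$. For small $\epsilon$, a translate $F$ of the probability density $\psi_{\lambda_0}*\psi_{\lambda_1}*\cdots$ therefore belongs to $C_c^\infty(B)$. We let one Laplacian act on each of the factors $\psi_{\lambda_1},\dots,\psi_{\lambda_j}$. Since $\lambda_i=\epsilon$ for only finitely many $i$, we obtain
\begin{equation}\label{powers}
\|\Delta^jF\|_B\leq C\prod_{i=1}^j\frac{c_\psi}{\lambda_i^2}\leq\frac{C\,8^{-j}j!}{\sigma_0\cdots\sigma_{j-1}}\leq\frac{C\,8^{-j}j!}{\sigma_{j-1}^{\,j-1}},\qquad j\geq1,
\end{equation}
with $C$ independent of $j$.

Let $\theta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
\[
\theta_j(t)=\theta\Big(\frac{T-t}{\sigma_j}\Big),\qquad q(t)=\sum_{j\geq0}\theta_j(t)\frac{(t-T)^j}{j!}\Delta^jF .
\]
The sum is locally finite on $[0,T)$, and $\theta_0=1$. By \eqref{powers}, the term of index $j\geq1$ has norm at most $C4^{-j}(T-t)$. Hence $q(t)\to F$ in $L^2$ as $t\to T$. Moreover,
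\[
q_t-\Delta q=\sum_{j\geq1}\Big[\theta_j'\frac{(t-T)^j}{j!}+(\theta_j-\theta_{j-1})\frac{(t-T)^{j-1}}{(j-1)!}\Big]\Delta^jF .
\]
The $j$-th term vanishes unless $\sigma_j\leq T-t\leq2\sigma_{j-1}$, and on this interval $\rho\leq e^j$. Its norm is at most $Cj4^{-j}$, by \eqref{powers} and the bound $(T-t)|\theta_j'|\leq C$. Consequently,
\[
\rho\,\|q_t-\Delta q\|_B\leq C\sum_{j\geq1}j(e/4)^j<\infty .
\]
We obtain $p$ by multiplying $q$ by a smooth function of $t$ that vanishes near $0$ and equals $1$ on $[T/2,T]$.
\end{proof}

It remains to show that a follower actually chooses such a deviation.

\begin{proof}[Proof of Theorem \ref{thmC}]
Let $\mathcal X$ be the space of those $w\in\mathcal V_1$ for which the restriction of $\ell w$ to $G_{1,d}$ belongs to $\mathcal V_{1,d}$. Since $S$ is continuous on each interval $[0,t]$ with $t<T$, this is a Hilbert space for
\[
(w,\xi)_{\mathcal X}=\beta_1\langle w,\xi\rangle_{\mathcal H}+\alpha_1\langle\ell w,\ell\xi\rangle_{\mathcal V_{1,d}} .
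\]
The cost of $\overline v_1+w$ is finite exactly when $w\in\mathcal X$. It has a unique minimizer $w=w(y_{1,d})$, given by
\begin{equation}\label{resp}
(w,\xi)_{\mathcal X}=\alpha_1\langle y_{1,d}-\overline y,\ell\xi\rangle_{\mathcal V_{1,d}}-\beta_1\langle\overline v_1,\xi\rangle_{\mathcal H}\qquad\forall\,\xi\in\mathcal X .
\end{equation}
The map $y_{1,d}\mapsto w(y_{1,d})$ is continuous and affine. By \eqref{growth},
\[
\mathcal X_0=\Big\{w\in\mathcal X:\ \lim_{t\to T}\rho(t)^{-2}\,\E|Sw(t)|_{\LL}^2=0\Big\}
\]
is a closed subspace of $\mathcal X$, and \eqref{goal} implies $w\in\mathcal X_0$. The targets with $w(y_{1,d})\in\mathcal X_0$ form a closed affine subspace of $\mathcal V_{1,d}$, possibly empty. It suffices to prove that this subspace is not all of $\mathcal V_{1,d}$.

Take $p$ from Lemma \ref{bump}, with $B\subset G_1\setminus\overline{G_{1,d}}$. The control $\mathcal E(p_t-\Delta p)$ belongs to $\mathcal V_1$ and has the state $(\mathcal Ep,0)$. It therefore belongs to $\mathcal X\setminus\mathcal X_0$. Hence there is a nonzero $\xi\in\mathcal X$ orthogonal to $\mathcal X_0$.

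Suppose that $w(y_{1,d})\in\mathcal X_0$ for all targets. Then the right-hand side of \eqref{resp} vanishes for this $\xi$ and for all $y_{1,d}$. So $\ell\xi=0$ in $G_{1,d}$ and, by \eqref{dev}, $\xi=0$ in $G_1\cap G_{1,d}$.

Let $X\phi$ be an elementary process with $\phi\in C_c^\infty((s,T)\times G_1)$. The control $\mathcal EX(\phi_t-\Delta\phi)$ has the state $(\mathcal EX\phi,0)$, so it belongs to $\mathcal X_0$. Its orthogonality to $\xi$ reads
\[
\int_s^T\!\!\int_{G_1}h\,(\phi_t-\Delta\phi)\,dx\,dt=0,\qquad\text{where }h(t,x)=\E\big[X\mathcal E(t)\xi(t,x)\big].
\]
Thus $h_t+\Delta h=0$ in $(s,T)\times G_1$, and $h$ is smooth and analytic in $x$. It vanishes in $G_1\cap G_{1,d}$ and $G_1$ is connected, so $h=0$. This shows that $\mathcal E\xi$ is orthogonal to all elementary processes. Hence $\xi=0$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propE}]
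Suppose that $v$ is an open-loop equilibrium with $Y(T)=0$. Put $n=\E y$, $\gamma=\beta_1/\alpha_1$ and $\chi=\chi_{G_{1,d}}$. Then $n_t-\Delta n=\E v_1$ in $(0,T)\times B$, and $n(T)=0$.

Let $\phi\in C_c^\infty((0,2T)\times B)$. Adding $\phi_t-\Delta\phi$ to $v_1$ adds $(\phi,0)$ to the state on $[0,T]$. The optimality of $v_1$ therefore gives
\[
\int_0^T\!\!\int_B\big[\gamma\,\E v_1\,(\phi_t-\Delta\phi)+\chi(n-y_{1,d})\phi\big]dx\,dt=0 .
\]
We substitute the equation of $n$ and integrate by parts, using $n(T)=0$. With $\mathcal P=\Delta^2-\partial_t^2$, we get
\[
\int_0^T\!\!\int_B\big[\gamma\,n\,\mathcal P\phi+\chi(n-y_{1,d})\phi\big]dx\,dt=0 .
\]
The same identity holds for $\phi(2T-t,x)$. Adding the two, we see that the even extension of $n$ across $t=T$ solves
\begin{equation}\label{even}
\gamma\,\mathcal Pn+\chi n=\chi y_{1,d}\qquad\text{in }(0,2T)\times B .
\end{equation}

The operator $\mathcal P$ is semi-elliptic. Hence, if $q$ and $\mathcal Pq$ belong to $L^2_{\rm loc}$, then $\partial_t^k\partial_x^\alpha q\in L^2_{\rm loc}$ for $2k+|\alpha|\leq4$; see \cite[Section 11.1]{Hor}. This applies first to $n$, and then to $q=n_t$, which solves $\gamma\mathcal Pq=-\chi q$. It follows that $n(t)=\int_T^tq\,ds$ is continuous with values in $H^4_{\rm loc}(B)$, and that $n_{tt}=q_t$ is continuous with values in $H^1_{\rm loc}(B)$. Evaluating \eqref{even} at $t=T$, where $n=0$, we obtain
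\[
\chi y_{1,d}=-\gamma\,n_{tt}(T)\in H^1_{\rm loc}(B).
\]
This contradicts the assumption.
\end{proof}

\section{Conclusion and discussion}\label{sec8}
When the two diffusion leaders use the feedback \eqref{rule} with a nonintegrable gain, every Nash equilibrium brings the state to rest, with no condition on the followers' regions, weights or square integrable targets. For the gain $\kappa/(T-t)$ with $\kappa$ large, an equilibrium always exists. No integrable gain works against all followers, and for some constant targets no open-loop control works at all. We end with some comments.
\begin{itemize}
\item The leaders are assumed to observe the whole state and to commit to their rule. We do not claim that the rule is time-consistent for them in the sense of \cite{LMW}. The results also do not address the problem with the drift leader $u_1$ alone.

\item Some observation in the followers' regions is necessary. The variations used in the proof of Proposition \ref{propE} do not change the state outside $B$. The obstruction therefore persists for any feedback that reads the state only outside $B$ and for which the closed-loop equation is uniquely solvable.

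\item Corollary \ref{corD} gives a closed-loop version of the exchange of roles proposed in \cite[Section 7]{OBEM}. The followers perform the null control, although their costs contain no terminal constraint.

\item Theorem \ref{thmA} extends to semilinear equations. Replace the four zero-order terms by adapted functions of the state that vanish at zero and are Lipschitz with constant $\Lambda$. In \eqref{rule}, replace $a_2(y-\overline y)$ and $b_2(y_\Gamma-\overline y_\Gamma)$ by the differences of the new noise terms. Given a plan, the deviation then solves \eqref{dev}, with bounded adapted difference quotients as $a_1$ and $b_1$, and Proposition \ref{key} applies unchanged. We have not proved the existence of equilibria in this case.

\item The reduction of Section \ref{sec3} needs the same gain and the same Brownian motion in $G$ and on $\Gamma$. It would be interesting to treat independent bulk and boundary noises, and to decide whether the feedback can be confined to a neighborhood of the followers' control regions.
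\end{itemize}

\end{document}
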